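# Gradient-free saddle point problems under overparametrization: the cost of few evaluations per sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under overparametrization, same-sample extragradient solves a stochastic saddle point problem at a cost linear in the condition number $\kappa$, because it computes two gradients of each sample. We ask how many function values of each sample are needed for the same effect. For bilinearly coupled problems in high dimension $d$, and a stream of samples that can each be evaluated $m$ times, the optimal number of oracle calls is
$$\Theta\Big(d\kappa\,\min\big\{\kappa,\sqrt{d/m}\big\}\,\ln\frac{R^2}{\varepsilon}\Big),\qquad 7\le m\le \frac{cd}{\ln(2\kappa)}.$$
The bounds match up to absolute constants. The lower bound holds for randomized methods with exact function values. The upper bound uses two rounds of evaluations per sample, and we prove that with one round the cost remains of order $d\kappa^2\ln(R^2/\varepsilon)$.

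## 1 Introduction

In black-box optimization a method sees function values but no gradients. A common way to design such a method is to put a gradient approximation into a first-order algorithm, at the price of a factor $d$. For minimization under overparametrization this works with two evaluations of each sample (Guillaume and Chhor, 2026).

For saddle point problems (SPP) the natural first-order algorithm is same-sample stochastic extragradient, S-SEG (Mishchenko et al., 2020; Gorbunov et al., 2022; see also Yoon and Loizou, 2026). When all samples share a saddle point, its complexity is proportional to $\kappa$, compared with $\kappa^2$ for gradient descent-ascent. Statkevich et al. (2024) proposed a gradient-free version, ZOS-SEG, which evaluates each sample four times.

However, S-SEG benefits from seeing how a sample responds to a step along its own gradient, and four values reveal little of that gradient. This raises the question studied here: *how does the best possible oracle complexity depend on the number $m$ of evaluations of one sample?* Write $\ell=\ln(R^2/\varepsilon)$. Standard arguments give $\mathcal O(d\kappa^2\ell)$ calls for constant $m$. They give $\mathcal O(d\kappa\ell)$ calls for $m\ge4d+2$, when both gradients can be reconstructed. We determine the complexity between these cases.

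The closest lower bound known to us is due to Dorn et al. (2026). They show that $\Omega(d\min\{d,\sqrt\kappa\})$ exact values are needed to make the duality gap small on one deterministic strongly convex-concave function. Duchi et al. (2015) prove lower bounds for multi-point feedback in convex minimization without overparametrization. Neither result shows that a small $m$ worsens the dependence on $\kappa$.

### 1.1 Contributions

- **New gradient-free method.** Algorithm 1 needs $\mathcal O(d\kappa\min\{\kappa,\sqrt{d/m}\}\ell)$ calls. It tolerates adversarial noise and inexact overparametrization (Corollary 1), and extends locally to nonlinear coupling (Corollary 2).
- **Matching lower bound.** In high dimension no streaming method does better (Theorem 2). The number of samples is optimal for every $\kappa$, even among methods that return to old samples (Corollary 3).
- **The role of adaptivity.** If the points for a sample are chosen in advance, increasing $m$ gives no gain in this regime (Theorem 3). The same theorem shows that the oracle complexity stated for ZOS-SEG cannot hold in general (Section 3.2).

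**Table 1.** Optimal number of calls for $m\ge7$ under the conditions of Theorem 2.

| Evaluations per sample | Adaptive within a sample | Non-adaptive within a sample |
|---|---|---|
| $m\le d/\kappa^2$ | $\Theta(d\kappa^2\ell)$ | $\Theta(d\kappa^2\ell)$ |
| $m\ge d/\kappa^2$ | $\Theta(d\kappa\sqrt{d/m}\,\ell)$ | $\Theta(d\kappa^2\ell)$ |

### 1.2 Paper Organization

Section 2 describes the setting and the algorithm. Section 3 states the lower bounds and compares the oracle models. Section 4 concludes. Full proofs are in the Appendix.

### 1.3 Notations

We write $z=(x,y)$ with $x,y\in\mathbb R^d$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Euclidean, Frobenius and operator norms, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The absolute constants $c>0$ and $C_0$ are sufficiently small and sufficiently large, respectively. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants that do not depend on them. We put
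$$\ell=\ln(R^2/\varepsilon),\qquad \lambda=\ln(dR^2/\varepsilon).$$

## 2 Gradient-free algorithm with $m$ evaluations per sample

We consider the problem
$$\min_{x}\max_{y}\ \mathbb E_\xi f_\xi(x,y),$$
whose solution satisfies $\|z^*\|\le R$. Let $F_\xi=(\nabla_xf_\xi,-\nabla_yf_\xi)$. An output $\hat z$ has $\varepsilon$-accuracy if $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$. Throughout, $\varepsilon\le cR^2$.

### 2.1 Preliminaries

**Assumption 1 (Bilinear coupling).** Each sample has the form $f_\xi(x,y)=\phi_\xi(x)+x^\top C_\xi y-\psi_\xi(y)$ with $\|C_\xi\|_{\rm op}\le L$. The functions $\phi_\xi,\psi_\xi$ are $L$-smooth and $\mu_\xi$-strongly convex, where $\mu_\xi\ge0$ and $\mathbb E\mu_\xi\ge\mu>0$. We set $\kappa=L/\mu$.

**Assumption 2 (Noise at the solution).** $\mathbb E\|F_\xi(z^*)\|^2\le\sigma_*^2$. The overparametrized case is $\sigma_*=0$.

**Definition 1 (Gradient-free oracle).** A call at $z$ on the sample $\xi$ returns $\tilde f_\xi(z)=f_\xi(z)+\delta(z)$, where $|\delta(z)|\le\Delta$.

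**Definition 2 ($m$-point methods).** An *$m$-point method* is a measurable randomized algorithm that draws independent samples, sees them only through the oracle, and makes at most $m$ calls on each. It is *streaming* if it never returns to a sample after calling a later one. A streaming method is *non-adaptive* if it fixes all points for a sample before evaluating that sample. These points may depend on earlier samples.

As usual, $N$ denotes the number of samples and $T$ the number of calls.

**Definition 3 (Gradient approximation).** For $\tau>0$, the vector $D_\xi(z)=(D^x_\xi(z),D^y_\xi(z))$ has coordinates $\pm(\tilde f_\xi(z+\tau e_i)-\tilde f_\xi(z))/\tau$, with a plus sign in the $x$-block and a minus sign in the $y$-block.

Each coordinate of $D_\xi-F_\xi$ is at most $\zeta/\sqrt{2d}$ in absolute value, where
$$\zeta=\sqrt{2d}\,\big(L\tau/2+2\Delta/\tau\big).$$

### 2.2 ZOS-CE algorithm

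Let $7\le m\le d$, $b=\lfloor(m-3)/4\rfloor$ and $p=b/d$. Then $m/(10d)\le p\le m/d$. A *random mask* is the projection onto $b$ uniformly chosen coordinates in each block.

> **Algorithm 1. Zero-Order Same-sample Cross-Extrapolation (ZOS-CE)**
>
> **Input:** $z^0=0$, stepsizes $\gamma_1,\gamma_2$, smoothing parameter $\tau$, number of iterations $N$.
>
> For $k=0,\dots,N-1$:
> 1. Draw a sample $\xi$ and independent random masks $P,P'$.
> 2. Set $(u,v)=-\frac{\gamma_1}{p}PD_\xi(z^k)$.
> 3. Set $z^{k+1}=z^k-\frac{\gamma_2}{p}P'\big(D^x_\xi(x^k,y^k+v),\ D^y_\xi(x^k+u,y^k)\big)$.
>
> **Output:** $z^N$.

Only the selected coordinates are computed, so an iteration takes $4b+3\le m$ calls.

Each player extrapolates the opponent only. With exact gradients this is the policy prediction of Zhang and Lesser (2010), and it is closely related to linearized competitive gradient descent (Schäfer and Anandkumar, 2019). An extrapolation step longer than the update step was advocated by Hsieh et al. (2020). Here the combination permits $\gamma_1$ of order $\sqrt p/L$, which is the source of the square root.

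### 2.3 Convergence rate

**Theorem 1.** *Let Assumptions 1 and 2 hold. Take $0\le\gamma_1\le\sqrt p/(2L)$, put $\bar\gamma=\max\{\gamma_1,\mu/(2L^2)\}$, and take $0<\gamma_2\le p\bar\gamma/18$. Then*
$$\mathbb E\|z^N-z^*\|^2\le\Big(1-\frac{\gamma_2\mu}{4}\Big)^NR^2+\frac{(16\gamma_1+36\gamma_2/p)\,\sigma_*^2}{\mu}+\frac{28\zeta^2}{\mu^2}.$$

**Corollary 1.** *Let $\tau=\sqrt\varepsilon/(11\kappa\sqrt d)$ and $\Delta\le\mu^2\varepsilon/(484Ld)$. With suitable stepsizes, Algorithm 1 reaches $\varepsilon$-accuracy with $T\le mN$ and*
$$mN=\mathcal O\Big(\Big(d\kappa\min\Big\{\kappa,\sqrt{\frac dm}\Big\}+\frac{d\sigma_*^2}{\mu^2\varepsilon}\Big)\ell\Big).$$

With $\gamma_1=0$ the algorithm is non-adaptive. For $\sigma_*=0$, Theorem 1 then gives $T=\mathcal O(d\kappa^2\ell)$.

**Corollary 2 (Nonlinear coupling).** *Instead of Assumption 1, let every $f_\xi$ be $L$-smooth and $\mu$-strongly convex-concave, with an $L_2$-Lipschitz Hessian. Let $\sigma_*=0$ and $L_2R\le p\mu/81$. If the iterates are projected onto $\{\|z\|\le R\}$, Corollary 1 holds with different absolute constants.*

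These three statements are proved in Appendix A.2.

## 3 Lower bounds for SPP

### 3.1 Main result

A *quadratic problem* is one with exact values ($\Delta=0$) and samples
$$f_\xi(x,y)=\frac\mu2\|x-x^*\|^2+(x-x^*)^\top C_\xi(y-y^*)-\frac\mu2\|y-y^*\|^2,\tag{1}$$
where $\|C_\xi\|_{\rm op}\le L$ and $\|z^*\|\le R$. It satisfies Assumptions 1 and 2 with $\mu_\xi=\mu$ and $\sigma_*=0$. Up to a shift, these are functions of the type used in the experiments of Statkevich et al. (2024).

A method *fails* on a problem if $\|\hat z-z^*\|^2>4\varepsilon$ with probability at least $1/2$. This excludes $\varepsilon$-accuracy.

**Theorem 2.** *Let $\kappa\ge1$, $d\ge C_0\kappa^4\lambda^5$ and $m\le cd/\ln(2\kappa)$. Every streaming $m$-point method that makes at most*
$$c\,d\kappa\min\big\{\kappa,\sqrt{d/m}\big\}\,\ell$$
*calls fails on some quadratic problem.*

*Sketch of the proof (the complete argument is in Appendices A.3–A.5).* We draw $z^*$ at random and follow the Fisher information $J$ of its posterior. A call adds information inversely proportional to the squared distance between the solution and the affine hull of the points used on that sample. Hardy's inequality bounds the expectation of this inverse square by $\mathcal O(J/d^2)$. Hence $J$ grows at most geometrically, which produces the factor $\ell$.

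Information comes from both the mean and the covariance of the answers. Weak coupling makes the mean informative. For isotropic coupling, the information in the covariance does not depend on the strength of the coupling. We therefore make the coupling weak on a hidden subspace containing $x^*,y^*$, and strong on its complement. The method can discover only a few directions of this subspace, so the strong part masks the covariance. Balancing the two sources gives the bound.

This is a van Trees type argument (Gill and Levit, 1995). A recursion for posterior Fisher information under adaptive measurements is also used by Chen et al. (2026), in quantum tomography.

### 3.2 Comparison of oracle setups

**Theorem 3.** *Let $\kappa\ge1$ and $\max\{m,\lambda\}\le cd$. Each of the following fails on some quadratic problem:*

*(a) any $m$-point method with at most $c\min\{d\kappa^2,\ d^2/\max\{m,\lambda\}\}\,\ell$ calls;*

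*(b) any non-adaptive $m$-point method with at most $c\min\{d\kappa^2,\ d^2\}\,\ell$ calls.*

By (a), returning to old samples does not move the threshold $m\asymp d/\kappa^2$ in high dimension. By (b), the improvement beyond that threshold requires a second look at the sample.

Theorems 2 and 3 also hold for finite sums under uniform sampling, with $m$ calls per draw and $n\ge100T^2$ terms (Lemma A.5). ZOS-SEG is a 4-point method for every batch size. For $\sigma_*=0$, Theorem 2 of Statkevich et al. (2024) states that $T=\mathcal O(\max\{d,\kappa\ln(\kappa R^2/\varepsilon)\})$. Part (a) requires $\Omega(d\kappa^2\ell)$ calls when $d\ge C_0\kappa^2\lambda$, so that estimate cannot hold in its stated generality. Its derivation applies the Lipschitz and monotonicity constants of $F_\xi$ to the randomized gradient approximation, which does not inherit them.

If we count samples rather than calls, neither streaming nor a relation between $d$ and $\kappa$ is needed.

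**Corollary 3.** *Let $\kappa\ge1$ and $\lambda\le m\le cd$. Over problems satisfying Assumption 1 with $\sigma_*=\Delta=0$, the optimal number of samples for $m$-point methods is*
$$N=\Theta\Big(\frac dm\,\kappa\min\big\{\kappa,\sqrt{d/m}\big\}\,\ell\Big).$$

Theorem 3 and Corollary 3 are proved in Appendix A.4.

## 4 Conclusion

With function values, the advantage of same-sample extrapolation appears gradually. It is absent up to about $d/\kappa^2$ evaluations per sample. Beyond that point the optimal total cost decreases as $m^{-1/2}$, provided the evaluations are adaptive.

Our results leave three cases open: the optimal number of calls for $m>cd/\ln(2\kappa)$ or small $d$, the same question for non-streaming methods above the threshold, and the global rate under nonlinear coupling.

## A Appendix

### A.1 Auxiliary Results

We use three standard facts.

**(F1)** A $d\times d$ standard Gaussian matrix has operator norm above $3\sqrt d$ with probability at most $e^{-d/2}$ (Davidson and Szarek, 2001).

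**(F2)** Let $Q$ be a uniformly random orthogonal projection of rank $k$ in dimension $D$, let $u$ be a fixed unit vector, and let $0<s<1$. Then $\mathbb P(\|Qu\|^2\le sk/D)\le(se^{1-s})^{k/2}$ (Dasgupta and Gupta, 2003).

**(F3)** If $0\prec\Sigma\preceq\Sigma'\preceq K\Sigma$ in dimension $k$, then the density of $\mathcal N(h,\Sigma)$ is pointwise at most $K^{k/2}$ times that of $\mathcal N(h,\Sigma')$. This follows by comparing the exponents and the determinants.

The next lemma is a Hardy inequality with many poles. It is proved by the classical supersolution method.

**Lemma A.1.** *Let $d\ge32$ and $r>0$. Take at most $e^{d/16}$ affine subspaces $E_i$ of a Euclidean space, each of codimension at least $d/4$. Put $\varphi_i(x)=(\operatorname{dist}(x,E_i)^2+r^2)^{-1}$. For every smooth positive probability density $\pi$,*
$$\mathbb E_\pi\max_i\varphi_i\le\frac{100}{d^2}\,\mathbb E_\pi\|\nabla\ln\pi\|^2.$$

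*Proof.* Assume the right side is finite. Let $s=d/16$, $u=\sum_i\varphi_i^s$ and $X=\nabla\ln u$. The field $X$ and its derivative are bounded. Integration by parts gives
$$\mathbb E_\pi\frac{-\operatorname{div}\nabla u}{u}=\mathbb E_\pi\big[\langle X,\nabla\ln\pi\rangle-\|X\|^2\big]\le\tfrac14\mathbb E_\pi\|\nabla\ln\pi\|^2.$$
Direct differentiation gives
$$-\operatorname{div}\nabla\varphi_i^s\ge2s(\operatorname{codim}E_i-2s-2)\varphi_i^{s+1}\ge\frac{d^2}{128}\varphi_i^{s+1}.$$
If there are $n\le e^s$ subspaces, the power mean inequality gives
$$\frac{\sum_i\varphi_i^{s+1}}{\sum_i\varphi_i^s}\ge\Big(\frac1n\sum_i\varphi_i^s\Big)^{1/s}\ge e^{-1}\max_i\varphi_i.$$
Since $32e<100$, the claim follows. ∎

The second part of the following lemma is the Rademacher–Menshov dyadic argument.

**Lemma A.2.** *Let the matrices $B_1,\dots,B_n$ satisfy $\|\sum_k\alpha_kB_k\|_F^2\le\sum_k\alpha_k^2$ for all $\alpha$. Then, for all matrices $X,M$ and vectors $a$,*
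$$\sum_k\langle B_k,X\rangle^2\le\|X\|_F^2,\qquad\sum_k\|M^\top B_ka\|^2\le\|M\|_F^2\|a\|^2.\tag{2}$$
*Suppose that a bilinear map $\Gamma$ satisfies $\sum_k\|\Gamma(B_k,M)\|^2\le\omega\|M\|_F^2$ for all $M$. For real $\eta_j$, put $M_k=\sum_{j<k}\eta_jB_j$. Then*
$$\sum_k\|\Gamma(B_k,M_k)\|^2\le(1+\log_2n)^2\,\omega\sum_j\eta_j^2.\tag{3}$$

*Proof.* The first inequality in (2) is dual to the hypothesis. For the second, apply the first to $X=(Me_i)a^\top$ and sum over $i$.

For a dyadic interval $I\subseteq\{1,\dots,n\}$, put $M_I=\sum_{j\in I}\eta_jB_j$. Each $M_k$ is a sum of at most $1+\log_2n$ such matrices. Therefore
$$\sum_k\|\Gamma(B_k,M_k)\|^2\le(1+\log_2n)\sum_I\sum_k\|\Gamma(B_k,M_I)\|^2\le(1+\log_2n)\,\omega\sum_I\sum_{j\in I}\eta_j^2.$$
Each $j$ lies in at most $1+\log_2n$ intervals. ∎

### A.2 Gradient-free algorithm: missing proofs

**Proof of Theorem 1.** Condition on the current point $z$. Put $\rho=z-z^*$, $F^*=F_\xi(z^*)$ and
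$$g=\big(\nabla\phi_\xi(x)-\nabla\phi_\xi(x^*),\ \nabla\psi_\xi(y)-\nabla\psi_\xi(y^*)\big),\qquad\Omega=\begin{pmatrix}0&C_\xi\\-C_\xi^\top&0\end{pmatrix}.$$
Then $F:=F_\xi(z)=g+\Omega\rho+F^*$ and $\mathbb EF^*=0$. By strong convexity and cocoercivity, $H=\langle g,\rho\rangle\ge\max\{\mu_\xi\|\rho\|^2,\|g\|^2/L\}$.

Let $\Psi=\mathbb E[H+\gamma_1\|\Omega\rho\|^2]$, so that $\Psi\ge\mu\|\rho\|^2$. We have
$$\mathbb E\big[\|g\|^2+\|\Omega\rho\|^2\big]\le\Psi/\bar\gamma.\tag{4}$$
Indeed, $\gamma_1$ times the left side is at most $\Psi$ because $\gamma_1L\le1$. The left side is also at most $2L^2\|\rho\|^2\le2L^2\Psi/\mu$.

The iteration can be written as
$$w=-\frac{\gamma_1}{p}P(F+e),\qquad G=F+\Omega w+e',\qquad z^+=z-\frac{\gamma_2}{p}P'G.$$
Here $\|e\|,\|e'\|\le\zeta$, the error $e$ does not depend on the masks, and $e'$ does not depend on $P'$. Since $\Omega$ is skew-symmetric,
$$\begin{aligned}\mathbb E_P\langle F+\Omega w,\rho\rangle&=H+\langle F^*,\rho\rangle+\gamma_1\langle F+e,\Omega\rho\rangle\\&\ge H+\langle F^*,\rho\rangle+\tfrac{\gamma_1}2\|\Omega\rho\|^2-\tfrac{\gamma_1}2\|g+F^*+e\|^2.\end{aligned}$$
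Use $\|g+F^*+e\|^2\le2\|g\|^2+4\|F^*\|^2+4\zeta^2$ and $\gamma_1\|g\|^2\le H/2$. This gives
$$\mathbb E\langle G,\rho\rangle\ge\Psi/2-2\gamma_1(\sigma_*^2+\zeta^2)-\zeta\|\rho\|.$$
Next, $\mathbb E_P\|\Omega w\|^2\le L^2\gamma_1^2\|F+e\|^2/p\le\|F+e\|^2/4$. Minkowski's inequality and (4) yield
$$\mathbb E\|G\|^2\le\tfrac94\mathbb E(\|F\|+\zeta)^2\le9\big(\Psi/\bar\gamma+\sigma_*^2+\zeta^2\big).$$
Insert these bounds into
$$\mathbb E\|z^+-z^*\|^2=\|\rho\|^2-2\gamma_2\mathbb E\langle G,\rho\rangle+\frac{\gamma_2^2}{p}\mathbb E\|G\|^2.$$
We have $9\gamma_2/(p\bar\gamma)\le1/2$, $\ 2\zeta\|\rho\|\le\mu\|\rho\|^2/4+4\zeta^2/\mu$ and $4\gamma_1+9\gamma_2/p\le3/\mu$. Hence
$$\mathbb E\|z^+-z^*\|^2\le\Big(1-\frac{\gamma_2\mu}4\Big)\|\rho\|^2+\gamma_2\Big(4\gamma_1+\frac{9\gamma_2}p\Big)\sigma_*^2+\frac{7\gamma_2\zeta^2}\mu.\tag{5}$$
Iterating (5) proves the theorem. ∎

**Proof of Corollary 1.** Let $\omega=\mu\varepsilon/(208\sigma_*^2)$, with $\omega=\infty$ if $\sigma_*=0$. Choose
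$$\gamma_1=\min\Big\{\frac{\sqrt p}{2L},\omega\Big\},\qquad\gamma_2=p\min\Big\{\frac{\bar\gamma}{18},\omega\Big\},\qquad N=\Big\lceil\frac4{\gamma_2\mu}\ln\frac{4R^2}\varepsilon\Big\rceil.$$
The conditions on $\tau$ and $\Delta$ give $\zeta^2\le2\mu^2\varepsilon/121$. The three terms in Theorem 1 are then at most $\varepsilon/4$, $\varepsilon/4$ and $\varepsilon/2$. Finally,
$$\frac1{\gamma_2\mu}\lesssim\frac1p\Big(\kappa\min\{\kappa,p^{-1/2}\}+\frac{\sigma_*^2}{\mu^2\varepsilon}\Big).\qquad∎$$

**Proof of Corollary 2.** The second-order Taylor polynomials of the $f_\xi$ at $z^*$ satisfy Assumption 1. Apply the proof of Theorem 1 to them, including the gradients of the Taylor remainders in $e$ and $e'$.

We have $\|\rho\|\le2R$ and $\zeta/L\le R$. All gradients are approximated within distance
$$\|\rho\|+\|w\|\le\frac3{2\sqrt p}\big(\|\rho\|+\zeta/L\big)$$
of $z^*$. Therefore
$$\|e\|,\|e'\|\le\zeta+\frac{9L_2}{4p}\big(\|\rho\|+\zeta/L\big)^2\le2\zeta+\frac{\mu\|\rho\|}{12}.$$
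Projection does not increase the distance to $z^*$. With this error bound in place of $\zeta$, (5) gives
$$\mathbb E\|z^+-z^*\|^2\le(1-\gamma_2\mu/8)\|\rho\|^2+56\gamma_2\zeta^2/\mu.$$
We conclude as in Corollary 1. ∎

### A.3 Hard problems and their Fisher information

By scaling, take $R=1$. In all applications $d$ is large, $m\le d/4$ and $T\le d^3$.

**The problems.** Let $V\subset\mathbb R^d$ be a uniformly random subspace of dimension $D=\lceil d/2\rceil$, and let $Q$ be the projection onto $V^\perp$. Given $V$, let $z^*$ be a centered isotropic Gaussian vector in $V\times V$ with variance $1/(200D)$ per coordinate. For a parameter $0\le\Lambda\le\sqrt\kappa$, use (1) with
$$C_\xi=\frac\mu\beta\big(G_\xi+\Lambda QG'_\xi Q\big),\qquad\beta=\frac{3(1+\Lambda)\sqrt d}\kappa.$$
The matrices $G_\xi,G'_\xi$ are independent and standard Gaussian. By (F1), $\|C_\xi\|_{\rm op}\le L$ except with probability $2e^{-d/2}$. By Markov's inequality, $\mathbb P(\|z^*\|>1)\le0.01$. Both constraints are imposed in Lemma A.5.

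**The method.** Fix its random seed. The quantity $f_\xi(x,y)-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2$ is linear in the matrix $(x,1)(y,1)^\top$. If this matrix is a linear combination of earlier ones on the same sample, the method can compute the answer itself. We may therefore assume that these matrices are linearly independent within each sample.

Pad the run to exactly $T$ calls by single calls on new samples. Regard the output as an unanswered call $T+1$ on a new sample.

**Regularization.** Put $r^2=4\varepsilon/T$, and define $\bar x=(x-x^*,r)$ and $\bar y=(y-y^*,r)$ in $\mathbb R^{d+1}$. Enlarge the Gaussian matrices to size $(d+1)\times(d+1)$ and extend $Q$ by zero. In the *regularized model*, an answer multiplied by $\beta/\mu$ equals
$$o=\beta h+\bar x^\top(G_\xi+\Lambda QG'_\xi Q)\bar y,\qquad h=\tfrac12\|x-x^*\|^2-\tfrac12\|y-y^*\|^2.$$
Setting $r=0$ recovers the exact model. We work in the regularized model unless stated otherwise. Let $\mathcal F_t$ be generated by $V$, $z^*$ and the first $t$ answers.

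**One sample.** Number its calls $j=1,2,\dots$, and put
$$A_j=\bar x_j\bar y_j^\top,\qquad[A,B]=\langle A,B\rangle+\Lambda^2\langle QAQ,QBQ\rangle,\qquad\Sigma_{ij}=[A_i,A_j].$$
Since $r>0$, the $A_j$ are linearly independent and $\Sigma\succ0$. By the chain rule, the likelihood of a transcript given $(V,z^*)$ is the product, over samples, of the densities $\mathcal N(\beta h,\Sigma)$ at the realized points.

Let $B_j=\sum_{i\le j}\Theta_{ji}A_i$ be the Gram–Schmidt orthonormalization for $[\cdot,\cdot]$. Define
$$\eta_j=\sum_{i\le j}\Theta_{ji}(o_i-\beta h_i),\qquad M_k=\sum_{j<k}\eta_jB_j.$$
If the $j$-th call on this sample is call $t$ of the run, then $\eta_j$ is standard normal given $\mathcal F_{t-1}$. Since $\|A\|_F^2\le[A,A]$, the $B_j$ satisfy the hypothesis of Lemma A.2.

Call $a,a'$ *dual vectors* for the first $k$ calls if $\langle\bar y_j,a\rangle=\langle\bar x_j,a'\rangle=1$ for all $j\le k$. Then
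$$B_ja=\sum_{i\le j}\Theta_{ji}\bar x_i,\qquad B_j^\top a'=\sum_{i\le j}\Theta_{ji}\bar y_i\qquad(j\le k).\tag{6}$$
These vectors do not depend on $k$ or on the choice of dual vectors.

For call $t$ of the run, let $E^x_t$ and $E^y_t$ be the affine hulls of the $x$-points and $y$-points used on its sample up to and including that call. The shortest dual vector $a$ is $\bar w/\|\bar w\|^2$, where $\bar w$ is the point of $\operatorname{aff}\{\bar y_j\}$ nearest to the origin. Its squared norm is $(\operatorname{dist}(y^*,E^y_t)^2+r^2)^{-1}$, and similarly for $a'$. Both squared norms are at most
$$\nu_t=1+\max_{u\le t}\frac1{\operatorname{dist}(x^*,E^x_u)^2+r^2}+\max_{u\le t}\frac1{\operatorname{dist}(y^*,E^y_u)^2+r^2}.$$

**Information.** Let $S_t$ be the gradient in $z^*\in V\times V$ of the log posterior density, given $V$ and the first $t$ answers. Put $J_t=\mathbb E\|S_t\|^2$. Then $100d^2\le J_0=400D^2\le400d^2$. Write
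$$Z_t=\mathbb E\big[\|S_t-S_{t-1}\|^2\mid\mathcal F_{t-1}\big]=Z^x_t+Z^y_t,$$
where the two terms correspond to the two blocks.

**Lemma A.3.** *We have $J_t=J_0+\mathbb E\sum_{u\le t}Z_u<\infty$. If call $t$ is the $k$-th call on its sample, then for any dual vectors,*
$$Z^y_t\le3\beta^2\|a'\|^2+2\|a\|^2+3\|M_k^\top B_ka\|^2+3\|B_k^\top M_ka\|^2.\tag{7}$$
*The same bound holds for $Z_t^x$ after transposing the matrices and exchanging $a$ and $a'$.*

*Proof.* Fix the transcript and differentiate with respect to $y^*$ in a direction $v\in V$. Then $\dot h_i=v^\top A_i^\top a'$ and $\dot A_i=-A_iav^\top$. Since $Qv=0$,
$$\dot\Sigma_{ij}=-v^\top(A_i^\top A_j+A_j^\top A_i)a.$$
We have $\Sigma^{-1}=\Theta^\top\Theta$. The derivative of the log likelihood of the sample is therefore
$$\beta\eta^\top\Theta\dot h+\tfrac12\operatorname{tr}\big[(\eta\eta^\top-I)\Theta\dot\Sigma\Theta^\top\big]=v^\top\Big[\beta\sum_j\eta_jB_j^\top a'-\sum_{i,j}(\eta_i\eta_j-\mathbf 1_{i=j})B_i^\top B_ja\Big].$$
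Thus the $y$-block of $S_t-S_{t-1}$ is the projection onto $V$ of
$$\eta_k\big(\beta B_k^\top a'-M_k^\top B_ka-B_k^\top M_ka\big)-(\eta_k^2-1)B_k^\top B_ka.$$
By (6), the coefficients of $\eta_k$ and $\eta_k^2-1$ are $\mathcal F_{t-1}$-measurable. These two variables are centered and uncorrelated, with variances $1$ and $2$. This proves (7) and shows that $S_t$ is a martingale. It is square integrable because the shortest dual vectors have norm at most $1/r$. The $x$-block is symmetric, with $-\beta$ in place of $\beta$. ∎

Call an event *negligible* if its probability is $\mathcal O(e^{-20\lambda})$. We have $\beta^2\le36d$, $r^{-2}\le d^3/\varepsilon$ and $\|M_k\|_F^2\le\sum_{j<k}\eta_j^2$. By (7), the $L^2$ norm of $\sum_{t\le T}Z_t$ is $\mathcal O(d^9/\varepsilon)=\mathcal O(e^{9\lambda})$. By Cauchy–Schwarz, a negligible event contributes at most $J_0$ to $\mathbb E\sum_tZ_t$.

**Lemma A.4.** *For $1\le t\le T+1$, we have $\mathbb E\nu_t\le101J_{t-1}/d^2$.*

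*Proof.* Condition on $V$ and the first $t-1$ answers. This fixes all hulls up to call $t$. Projecting a hull onto $V$ does not increase its distance from a point of $V$. The projected hull has codimension at least $D-m\ge d/4$ in $V$.

Apply Lemma A.1 to the posterior of $x^*$ given $y^*$, and to that of $y^*$ given $x^*$. Take expectations, add the two bounds, and use $J_{t-1}\ge d^2$. ∎

**Lemma A.5.** *Let $s\in\{0,m\}$ and let $K>0$ satisfy $Ks\le d^2/202$. Suppose that, for every seed and every $t\le T$,*
$$\mathbb E\sum_{u\le t}Z_u\le J_0+K\,\mathbb E\sum_{u\le t}\nu_{\min\{u+s,t\}}.\tag{8}$$
*If $T\le d^2\ell/(404K)$, then on some quadratic problem $\|\hat z-z^*\|^2>4\varepsilon$ with probability at least $0.9$. The problem can be taken to be a uniformly sampled sum of any $n\ge100T^2$ terms.*

*Proof.* Lemmas A.3 and A.4 give
$$J_t\le2J_0+\frac{101K}{d^2}\Big(\sum_{u<t}J_u+sJ_t\Big).$$
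Absorb the last term into the left side. The discrete Gronwall inequality gives
$$J_T\le4J_0e^{202KT/d^2}\le4J_0\varepsilon^{-1/2}.$$
Say that a *hit* occurs at call $t\le T+1$ if $\operatorname{dist}(x^*,E_t^x)$ or $\operatorname{dist}(y^*,E^y_t)$ is at most $2\sqrt\varepsilon$. A hit forces $\nu_{T+1}\ge1/(8\varepsilon)$. By Lemma A.4, its probability is $\mathcal O(\sqrt\varepsilon)$ in the regularized model.

We now pass to the exact model. Before the first hit, each sample has a vector $a_0\in\mathbb R^d$ with $\langle y_j-y^*,a_0\rangle=1$ for all its calls and $\|a_0\|^2\le1/(4\varepsilon)$. The map $w\mapsto(w,r\langle a_0,w\rangle)$ sends $y_j-y^*$ to $\bar y_j$. It multiplies squared norms by a factor between $1$ and $1+1/T$. The same holds for $x$, and $QA_jQ$ does not depend on $r$. The covariances in the two models therefore satisfy
$$\Sigma_{\rm exact}\preceq\Sigma\preceq(1+1/T)^2\,\Sigma_{\rm exact}.$$
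Given $(V,z^*)$, the event that the first hit occurs at $t$ depends only on the first $t-1$ answers. By (F3), its probability in the exact model is at most $(1+1/T)^T\le e$ times its regularized probability. Summing over $t$, a hit has probability $\mathcal O(\sqrt\varepsilon)\le0.01$ in the exact model. Without a hit, $\|\hat z-z^*\|^2>4\varepsilon$.

Condition the law of $C_\xi$ on $\|C_\xi\|_{\rm op}\le L$. This changes the law of the run by at most $2Te^{-d/2}\le0.01$ in total variation. For a finite sum, draw its $n$ terms independently from the conditioned law. The sampled indices are distinct except with probability $0.01$. Finally, discard the event $\|z^*\|>1$ and average over the seed. Some fixed problem then has the stated property. ∎

### A.4 Comparison of oracle setups: missing proofs

**Proof of Theorem 3.** Take $\Lambda=0$, so that $\beta^2=9d/\kappa^2$.

(a) Increasing $m$ if necessary, assume $m\ge\lambda$. For each sample, $\sum_j\eta_j^2$ is stochastically dominated by a $\chi^2_m$ variable. Outside a negligible event, all these sums are $\mathcal O(m)$. Then (7) gives $Z_t\lesssim(\beta^2+m)\nu_t$. So (8) holds with $s=0$ and $K=\mathcal O(d/\kappa^2+m)$, and Lemma A.5 applies.

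(b) Fix $t$, and condition on $V$, $z^*$ and the history before a sample is opened. This fixes the number $n$ of its calls up to time $t$, the matrices $B_j$, and the shortest dual vectors for these calls. It also fixes the value $\nu$ of $\nu_u$ at the last of them. Independence of the $\eta_j$ and (2) give
$$\mathbb E\sum_{k\le n}\big(\|M_k^\top B_ka\|^2+\|B_k^\top M_ka\|^2\big)=\sum_{j\ne k}\|B_j^\top B_ka\|^2\le n\nu.$$
By (7), the sample contributes $\mathcal O((1+\beta^2)n\nu)$ in conditional expectation.

Its calls are consecutive, so $\nu\le\nu_{\min\{u+m,t\}}$ for each of its calls $u\le t$. Thus (8) holds with $s=m$ and $K=\mathcal O(1+d/\kappa^2)$. Since $m\le cd$, Lemma A.5 applies. ∎

**Proof of Corollary 3.** The upper bound is Corollary 1. For the lower bound, put $\kappa'=\min\{\kappa,\sqrt{d/m}\}$ and $\alpha=\kappa'/\kappa$. Take a quadratic problem with parameters $L$ and $\mu/\alpha$, and replace each sample by the zero function with probability $1-\alpha$. The resulting problem satisfies Assumption 1 with $\mathbb E\mu_\xi=\mu$ and $\sigma_*=0$.

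A method using $N$ such samples can be simulated with at most $10\alpha Nm$ calls on the quadratic problem, except with probability $0.1$. Suppose that $10\alpha Nm\le cd\kappa'^2\ell$. By the proof of Theorem 3(a), on some problem the simulation has squared error above $4\varepsilon$ with probability at least $0.9$. The original method then fails. Solving for $N$ gives the claim. ∎

### A.5 Main result: missing proofs

The next lemma says that the method cannot place its points close to $V$, except along a subspace of small dimension. It uses conditional rotation invariance, as in lower bounds for matrix-vector queries (e.g. Braverman et al., 2020).

**Lemma A.6.** *Let the method be streaming, let $\Lambda\ge1$, and put $q=\lceil8T\ln(1+\Lambda^2)/d\rceil$. Assume that*
$$q\le d/16,\qquad m\ln\big(41^2\sqrt{1+\Lambda^2}\big)\le d/16.$$
*Fix $t<T$. The following holds for all values of $(V,z^*,\text{first }t\text{ answers})$ outside a set of probability at most $e^{-d/16}$. If call $t+1$ opens a sample, there is a subspace $U\subset\mathbb R^d$, depending only on these values, such that $x^*,y^*\in U$, $\dim U\le2q$, and with conditional probability at least $1-e^{-d/16}$,*
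$$\operatorname{dist}(w,U)\le20\|Qw\|\quad\text{for all }w\in W.\tag{9}$$
*Here $W$ is the span of all $x$-points and $y$-points used on that sample.*

*Proof.* In each subspace of dimension at most $2m$, choose measurably a $\frac1{20}$-net of the unit sphere with at most $41^{2m}$ points. For a $Q$-invariant subspace $U$, let $\Pi_U$ be the projection onto $U^\perp$. Say that $W$ *violates* $U$ if a point $u$ of the net of $\Pi_UW$ satisfies $\|Qu\|\le1/10$. If there is no violation, then for $w\in W$,
$$\|Qw\|\ge\|\Pi_UQw\|=\|Q\Pi_Uw\|\ge\|\Pi_Uw\|/20.$$
This is (9).

Given $\mathcal F_t$, run the method on $q$ independent copies of the next sample, each time from the same state. Since the method is streaming, each run takes at most $m$ answers. Let $W_1,\dots,W_q$ be the resulting spans. For a sequence of net indices $(j_1,\dots,j_q)$, define
$$U_0=\operatorname{span}\{x^*,y^*\},\qquad U_i=U_{i-1}+\operatorname{span}\{u_i,Qu_i\},$$
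where $u_i$ is point $j_i$ of the net of $\Pi_{U_{i-1}}W_i$. Every $U_i$ is $Q$-invariant. Let $\mathcal E$ be the event that call $t+1$ opens a sample and that, for some index sequence, all $u_i$ exist and satisfy $\|Qu_i\|\le1/10$.

Consider a reference model in which $[A,B]$ is replaced by $(1+\Lambda^2)\langle A,B\rangle$. In that model all answers are independent of $V$ given $z^*$. Also, given $z^*$, the subspace $V$ is uniform among the $D$-dimensional subspaces containing $U_0$.

Fix an index sequence. Condition on $z^*$, on all answers, and on $(u_j,Qu_j)_{j<i}$. By rotation invariance, the restriction of $Q$ to $U_{i-1}^\perp$ is a uniformly random projection. Its rank is at least $\lfloor d/2\rfloor-2q\ge d/4$. By (F2) with $s=1/25$, the conditional probability that $\|Qu_i\|\le1/10$ is at most $e^{-d/4}$. A union bound over index sequences gives
$$\mathbb P_{\rm ref}(\mathcal E)\le\big(41^{2m}e^{-d/4}\big)^q.$$
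The experiment contains at most $T+qm$ answers, and $\Sigma\preceq\Sigma_{\rm ref}\preceq(1+\Lambda^2)\Sigma$. By (F3) and the hypotheses,
$$\mathbb P(\mathcal E)\le(1+\Lambda^2)^{(T+qm)/2}\big(41^{2m}e^{-d/4}\big)^q\le e^{-qd/8}.$$
By Markov's inequality, $\mathbb P(\mathcal E\mid\mathcal F_t)<e^{-qd/16}$ outside an event of probability at most $e^{-d/16}$.

Take a history outside this event after which a sample is opened. Suppose every $Q$-invariant $U\supseteq U_0$ of dimension at most $2q$ were violated with conditional probability above $e^{-d/16}$. Choosing a violating net point in each successive copy would give $\mathbb P(\mathcal E\mid\mathcal F_t)\ge e^{-qd/16}$, a contradiction. Hence some such $U$ has the required property. ∎

**Proof of Theorem 2.** If $m\le d/\kappa^2$, the claim follows from Theorem 3(a), since $\lambda\le d/\kappa^2$. Assume $m>d/\kappa^2$, and choose
$$\Lambda^2=\kappa\sqrt{m/d}\in[1,\kappa].$$
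We have $T\le d\kappa^2\lambda$, and hence $q\lesssim\kappa^2\lambda^2$. The hypotheses of Lemma A.6 hold, and $m\ge\lambda$.

For each sample, take the subspace $U$ from that lemma. Let $\Pi$ be the projection of $\mathbb R^{d+1}$ onto the orthogonal complement of $\bar U=U\oplus\mathbb Re_{d+1}$. We use $U$ only in estimates conditional on the history before the sample. The resulting inequality (12) does not involve $U$, so no measurable choice of it is needed.

Consider the first $n$ calls of the sample, for any $n$. Let $a,a'$ be their shortest dual vectors, and let $\nu$ be the value of $\nu_u$ at the last of them.

*Step 1: bounds on the innovations.* Outside a negligible event, for all samples and all $k\le n$, inequality (9) holds and
$$\eta_k^2\lesssim\lambda,\qquad\|M_k\|_F^2\lesssim m,\qquad\|(I-\Pi)M_ka\|^2\lesssim q\lambda\nu.\tag{10}$$
For (9), the exceptional probability is at most $2Te^{-d/16}$. The first two bounds in (10) are Gaussian and $\chi^2$ tail bounds.

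For the third, fix a unit vector $e\in\bar U$. By (6),
$$Y_k=\langle e,M_ka\rangle=\sum_{j<k}\eta_j\langle e,B_ja\rangle$$
is a martingale with conditionally Gaussian increments, and it does not depend on $n$. By (2), its predictable variation satisfies
$$\langle Y\rangle_k=\sum_{j<k}\langle B_j,ea^\top\rangle^2\le\|a\|^2\le\min\{\nu,r^{-2}\}.$$
The exponential supermartingale inequality gives
$$\mathbb P\big(\exists k:\ Y_k^2\ge2^{i+1}\theta,\ \langle Y\rangle_k\le2^i\big)\le2e^{-\theta}.$$
Take $\theta$ to be a large multiple of $\lambda$. Use a union bound over $0\le i\le\lceil\log_2r^{-2}\rceil$, an orthonormal basis of $\bar U$, and the samples. Since $\nu\ge1$, one of these $i$ satisfies $\langle Y\rangle_k\le2^i\le2\nu$. This proves (10). The transposed bound, with $a'$, follows in the same way.

*Step 2: the effect of the strong coupling.* We have $Qx^*=Qy^*=0$ and $x^*,y^*,e_{d+1}\in\bar U$. Therefore (9) gives $\|\Pi\bar w\|\le20\|Q\bar w\|$ for every $\bar w$ in the span of the $\bar x_j$ and $\bar y_j$. Apply this to the columns of $B_k\Pi$, and then to the rows of $QB_k$. Since $[B_k,B_k]=1$,
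$$\|\Pi B_k\Pi\|_F\le20\|QB_k\Pi\|_F\le400\|QB_kQ\|_F\le400/\Lambda.\tag{11}$$

*Step 3: the information in one sample.* By (2), (3) and (10),
$$\sum_{k\le n}\|M_k^\top B_ka\|^2\lesssim\lambda^3n\nu.$$
Split the remaining term of (7) as
$$B_k^\top M_ka=\Pi B_k^\top\Pi M_ka+(I-\Pi)B_k^\top\Pi M_ka+B_k^\top(I-\Pi)M_ka.$$
By (10) and (11), the first summand has squared norm $\mathcal O(m\nu/\Lambda^2)$. By (10), the third has squared norm $\mathcal O(q\lambda\nu)$.

For the second summand, apply (2) to $X=(\Pi Ma)e^\top$ and sum over an orthonormal basis $e$ of $\bar U$. For every matrix $M$, this gives
$$\sum_{k\le n}\|(I-\Pi)B_k^\top\Pi Ma\|^2\le(2q+1)\,\nu\|M\|_F^2.$$
By (3) and (10), the second summands contribute $\mathcal O(q\lambda^3n\nu)$ in total.

The same estimates hold for the $x$-block. Outside a negligible event, the first $n$ calls $u$ of every sample therefore satisfy
$$\sum_uZ_u\lesssim\Big(\beta^2+\frac m{\Lambda^2}+q\lambda^3\Big)n\nu.\tag{12}$$

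*Step 4: conclusion.* By the choice of $\Lambda$ and the assumption on $d$,
$$\beta^2\le\frac{36\sqrt{md}}\kappa,\qquad\frac m{\Lambda^2}=\frac{\sqrt{md}}\kappa,\qquad q\lambda^3\lesssim\kappa^2\lambda^5\le\frac d{\kappa^2}\le\frac{\sqrt{md}}\kappa.$$
Sum (12) over the samples opened by time $t$. The calls on each sample are consecutive, so (8) holds with $s=m$ and $K=\mathcal O(\sqrt{md}/\kappa)$. The condition $Km\le d^2/202$ follows from $m\le cd/\ln(2\kappa)$.

Lemma A.5 shows that the method fails whenever $T\le d^2\ell/(404K)$. This includes every $T\le c\,d\kappa\sqrt{d/m}\,\ell$. ∎
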